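\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diam}{diam}

\title{Preconditioners with a mesh-independent $1+\cO(m^{-1})$ bound\\
for the high-contrast biharmonic plate equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
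We consider the HCT and Morley discretizations of a clamped polygonal plate whose bending modulus is $m\ge1$ on a polygonal region resolved by the mesh, and $1$ elsewhere. For a block preconditioner with exact subproblem solves, Aksoylu and Yeter proved the condition number bound $1+\cO(m^{-1/2})$ on a fixed mesh. We construct a preconditioner, again with one exact solve in each region per iteration, for which the bound is $1+C/m$ for every $m\ge1$. The constant depends only on the shape regularity of the mesh and of a coarse triangulation describing the geometry. The meshes may be graded, and the stiff islands may touch each other and the boundary. The method uses a correction whose rank is proportional to the number of stiff coarse triangles, plus a logarithm of the mesh ratio for each contact vertex. We give matching lower bounds for a fixed geometry with touching islands and quasi-uniform meshes, among preconditioners based on low-rank perturbations of the Neumann matrix. For one interior Lipschitz island and quasi-uniform meshes, we also show that the earlier preconditioner has $\kappa-1\asymp(mh^3)^{-1/2}+(mh^3)^{-1}$. The new upper bound extends to planar problems of order $2k$ and, for large jumps, to any number of materials.
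\end{abstract}

\section{INTRODUCTION}

This article concerns preconditioners for the plate equation in a composite made of a highly-bending region $\Omega_H$, with modulus $m$, and a lowly-bending region $\Omega_L$, with modulus $1$. We want a condition number that tends to one as $m\to\infty$, at a rate that is unaffected by mesh refinement. Aksoylu and Yeter \cite{AY} carried the preconditioner $B_{AGKS}$ of \cite{AGKS} over to the Hsieh--Clough--Tocher (HCT) and Morley stiffness matrices $K(m)$. Their main result \cite[Theorem 5.1]{AY} states that, for an interior island and sufficiently large $m$,
\begin{equation}\label{old}
\spec\big(B_{AGKS}(m)K(m)\big)\subset[1-cm^{-1/2},\,1+cm^{-1/2}].
\end{equation}
The analysis keeps the mesh fixed, so both $c$ and the threshold for $m$ may depend on the mesh size $h$. We determine this dependence. For one interior Lipschitz island and quasi-uniform meshes with $h$ small, Theorem \ref{thm:agks} gives
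\[
\kappa\big(B_{AGKS}(m)K(m)\big)-1\asymp(mh^3)^{-1/2}+(mh^3)^{-1}.
\]
An improvement of \eqref{old} therefore requires a different preconditioner.

We eliminate the unknowns in the order opposite to that of \cite{AY}. The Schur complement on $\Omega_H$ is then $m\cN+\cD$, where $\cN$ is the Neumann matrix of $\Omega_H$ and $\cD$ does not depend on $m$. The main step is to find, without solving eigenvalue problems, a matrix $\cD_Z$ of low rank such that $0\le\cD-\cD_Z\le C\cN$. Replacing $\cD$ by $\cD_Z$ leaves a low-rank perturbation (LRP) of $m\cN$. The resulting preconditioner satisfies
\begin{equation}\label{new}
\spec\big(B(m)K(m)\big)\subset[1,\,1+Cm^{-1}]\qquad\text{for all }m\ge1;
\end{equation}
see Theorem \ref{thm:main}. Here $\Omega_H$ is any union of triangles of a coarse triangulation that is resolved by the fine mesh, and $C$ depends only on the smallest angle of the two meshes. The rank is $\cO(1)$ per coarse triangle of $\Omega_H$, plus $\cO(\log(H/h))$ per vertex at which islands touch or the interface meets the boundary; $H/h$ denotes the local ratio of the mesh sizes. In the setting of \cite{AY}, rank three suffices if $C$ is allowed to depend on the geometry. Theorem \ref{thm:lower} gives lower bounds for all preconditioners based on an LRP of $\cN$.

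Substructuring methods for plates with polylogarithmic bounds are well established; see \cite{LMV}, and \cite{Mar} for discontinuous coefficients. For diffusion with separated inclusions, methods that are uniform in the contrast are given in \cite{BK,GKK}. The results closest to \eqref{new} also concern diffusion. Na and Xu \cite{NX} showed that the Dirichlet--Neumann method benefits from large jumps, and obtained
\begin{equation}\label{sota}
\kappa\le1+Cm^{-1}\big(1+\log(H/h)\big)^2
\end{equation}
for a checkerboard. Liang, Ma, Wu and Xu \cite{LMWX} recently proved \eqref{sota} for arbitrary colourings of a uniform square grid, with $P_1$ and Crouzeix--Raviart elements on quasi-uniform meshes. This is the best bound of its kind known to us when islands may touch. Our proof of \eqref{new} works for every order $2k$. For $k=1$ it removes the logarithmic factor from \eqref{sota}, at the price of the larger rank described above.

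Several ingredients come from earlier work. The order of elimination is that of the Dirichlet--Neumann method \cite{BW}. Coarse functions that minimize energy under constraints on averages are used in \cite{Doh}, and in \cite{LMWX} they serve, as they do here, to make the bound independent of the shapes of the islands. Low-rank and Nystr\"om corrections of Schur complements appear in \cite{LXS,ARS}. Refining a coarse space towards cross points is an idea of \cite{SVZ}. Our extension lemma descends from the finite element extension theorem \cite{Wid}, and we compare nonconforming functions with smooth ones as in \cite{Bre}.

As in \cite{AY}, the main theorem assumes exact subproblem solves. With inexact solves we prove a bound that is uniform in $m$ and $h$ but does not tend to one. All results are two-dimensional.

In \S\ref{sec:pde} we describe the problem and its geometry, and in \S\ref{sec:lrp} the discretizations and the LRP. The estimates on which the construction rests are proved in \S\ref{sec:est}. In \S\ref{sec:prec} we define the preconditioner, prove the upper and lower bounds, and analyze $B_{AGKS}$. Equations of order $2k$ and composites of many materials are treated in \S\ref{sec:gen}. Inexact solves and the published experiments are discussed in \S\ref{sec:num}.

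\section{THE UNDERLYING PDE AND ITS GEOMETRY}\label{sec:pde}

\subsection{The bilinear form}

Let $\Omega\subset\R^2$ be a bounded connected Lipschitz polygon, divided into nonempty open polygonal sets $\Omega_H$ and $\Omega_L$ with interface $\Gamma:=\overline\Omega_H\cap\overline\Omega_L$. For a Poisson ratio $0<\sigma<1/2$, put
\[
a_G(u,v):=\int_G\big[\sigma\,\Delta u\,\Delta v+(1-\sigma)\,D^2u:D^2v\big]\,dx .
\]
The clamped plate problem is to find $u\in H_0^2(\Omega)$ such that
\[
m\,a_{\Omega_H}(u,v)+a_{\Omega_L}(u,v)=\int_\Omega fv\,dx\qquad\text{for all }v\in H_0^2(\Omega),
\]
where $m\ge1$. We write $\|v\|_G$ for the $L_2(G)$ norm and $|v|_{j,G}:=\|D^jv\|_G$. Derivatives of finite element functions are taken elementwise, and Sobolev spaces on closed sets refer to their interiors. We have
\begin{equation}\label{equiv}
\tfrac12|v|_{2,G}^2\le a_G(v,v)\le\tfrac32|v|_{2,G}^2 .
\end{equation}

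\subsection{Meshes and cross points}

We use two conforming triangulations of $\Omega$: a coarse one $\cT^0$ with closed triangles $T$, and a fine one $\cT^h$ with closed triangles $\tau$. Let $h_\tau:=\diam\tau$, and let $h$ be the function equal to $h_\tau$ on $\tau$. The following is assumed throughout.
\begin{itemize}
\item[(M)] All angles in both meshes are at least $\theta_0>0$. The set $\overline\Omega_H$ is a union of coarse triangles and also a union of fine triangles. If the interiors of $\tau$ and $T$ intersect, then $h_\tau\le\diam T$.
\end{itemize}
The meshes need not be nested or quasi-uniform. Triangles in $\overline\Omega_H$ are called \emph{high}, and the others \emph{low}. Unless stated otherwise, the constants $c$, $C$ and those implied by $\lesssim$ and $\asymp$ depend only on $\theta_0$.

For a coarse vertex $z$, let $\omega_z$ be the union of the coarse triangles containing $z$. Let $H_z$ be the least distance from $z$ to their sides opposite to $z$. A \emph{sector} at $z$ is the union of a maximal run of consecutive high triangles in $\omega_z$. An interior vertex with at least two sectors is a \emph{cross point}. A coarse vertex is \emph{singular} if it is a cross point or lies on $\Gamma\cap\partial\Omega$. Singular vertices are also fine vertices.

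If a coarse vertex $z$ is also a fine vertex, let $h_z$ be the minimum of $H_z$ and the analogous distance in the fine mesh. Then $h_z\asymp h_\tau$ for $\tau\ni z$. Put
\[
L_z:=\lfloor\log_2(H_z/h_z)\rfloor,\qquad \delta_i:=2^{-i}H_z,
\]
\[
A_{z,i}:=\{\delta_{i+1}\le|x-z|<\delta_i\}\quad(0\le i<L_z),\qquad A_{z,L_z}:=\{|x-z|<\delta_{L_z}\}.
\]
Define the weight $\rho_z(x):=|x-z|+h_z$ if $z$ is singular, and $\rho_z:=H_z$ for every other coarse vertex. For singular $z$ we have $\rho_z\asymp\delta_i$ on $A_{z,i}$, and
\begin{equation}\label{grading}
h_\tau\lesssim|x-z|\qquad\text{if }x\in\tau\cap\omega_z\text{ and }z\notin\tau .
\end{equation}
Indeed, the sum of the three hat functions of $\tau$ has gradient $\lesssim h_\tau^{-1}$, and it falls from $1$ to $0$ along the segment from $x$ to $z$. Consequently, for every coarse vertex,
\begin{equation}\label{hrho}
h\lesssim\rho_z\lesssim H_z\qquad\text{a.e. on }\omega_z .
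\end{equation}

\section{DISCRETIZATIONS AND LOW-RANK PERTURBATIONS}\label{sec:lrp}

Let $V^h$ be the HCT or the Morley space on $\cT^h$; see \cite{Cia}. The degrees of freedom (DOF) of the Morley element are the vertex values and the normal derivatives at the edge midpoints. The HCT element has, in addition, the vertex gradients. The DOF on $\partial\Omega$ are set to zero. Each DOF $\nu$ is a derivative of some order $|\nu|$ at a node, and is shared by all triangles containing that node. We write $\nu\in G$ if the node lies in $G$.

Until \S\ref{sec:gen} we have $k=2$; we keep the letter so that the proofs can be reused there. Let $\cP_{k-1}$ denote the polynomials of degree at most $k-1$. Both elements have the following properties, by unisolvence, scaling, and compactness of the set of admissible shapes.
\begin{itemize}
\item[(E1)] The local space $V_\tau$ satisfies $\cP_{k-1}\subset V_\tau\subset H^k(\tau)$, and for $v\in V_\tau$,
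\[
h_\tau^{k-1}|v|_{k,\tau}\lesssim h_\tau^{-1}\|v\|_\tau\asymp\sum_{\nu\in\tau}h_\tau^{|\nu|}|\nu(v)| .
\]
\item[(E2)] For each closed edge $e$ of $\tau$ and each $P\in\cP_{k-1}$, we have $h_\tau^{-1}\|P\|_\tau\lesssim\sum_{\nu\in e}h_\tau^{|\nu|}|\nu(P)|$.
\end{itemize}

We identify finite element functions with their vectors of DOF, and abbreviate $x^tAx$ by $A[x]$. The DOF in $\overline\Omega_H$ receive the index $H$, and the others the index $L$. The stiffness matrix is symmetric positive definite (SPD) and has the form
\[
K=K(m)=\begin{bmatrix}K_{HH}&K_{HL}\\K_{LH}&K_{LL}\end{bmatrix},\qquad K_{HH}=m\cN+R .
\]
Here $\cN$ is the matrix of $a_{\Omega_H}$, and $K(0)$ is the matrix of $a_{\Omega_L}$. The Schur complement of $K_{LL}$ is
\[
S_H:=m\cN+\cD,\qquad \cD:=R-K_{HL}K_{LL}^{-1}K_{LH},
\]
and
\begin{equation}\label{Dmin}
\cD[v]=\min\{a_{\Omega_L}(w,w):\ w\in V^h,\ w=v\text{ on }\Omega_H\}.
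\end{equation}
We call the minimizer the \emph{minimal extension} of $v$.

The LRP is generated by a matrix $\Lambda$ with $r$ rows that satisfies
\begin{equation}\label{key}
\cD[w]\le\mu\,\cN[w]\qquad\text{for all }w\in\ker\Lambda .
\end{equation}
Since $\cN+\cD$ is SPD, \eqref{key} implies that $\tilde\cN:=\cN+\Lambda^t\Lambda$ is SPD. With $\dagger$ denoting the pseudoinverse, define
\begin{equation}\label{DZ}
Z:=\tilde\cN^{-1}\Lambda^t,\qquad \cD_Z:=\cD Z\,(Z^t\cD Z)^\dagger Z^t\cD .
\end{equation}
These matrices do not depend on $m$ and have rank at most $r$.

\begin{lemma}\label{lem:lrp}
Assume \eqref{key}. Every $v$ can be written as $v=w+Zy$ with $\Lambda w=0$ and $w^t\cN Z=0$; in particular $\cN[w]\le\cN[v]$. Moreover,
\[
0\le\cD-\cD_Z\le\mu\,\cN .
\]
\end{lemma}

\begin{proof}
Since $w^t\tilde\cN Z=(\Lambda w)^t$, the space $\ker\Lambda$ is the $\tilde\cN$-orthogonal complement of $\ran Z$. On this space $\tilde\cN w=\cN w$, which gives the decomposition. Next, $\cD_Z=\cD^{1/2}\Pi\cD^{1/2}$, where $\Pi$ is the orthogonal projector onto $\ran(\cD^{1/2}Z)$. Hence
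\[
0\le(\cD-\cD_Z)[v]=\min_{y'}\cD[v-Zy']\le\cD[w]\le\mu\cN[w]\le\mu\cN[v].\qedhere
\]
\end{proof}

We now choose $\Lambda$. Fix an integer $\ell\ge1$. The \emph{cells} are
\begin{itemize}
\item the high coarse triangles $T$, and
\item the sets $T\cap A_{z,i}$, where $z$ is a singular vertex of a high coarse triangle $T$, and $i\ge0$ is one of $L_z,\ L_z-\ell,\ L_z-2\ell,\dots$
\end{itemize}
Let $\Lambda_\ell v$ list the moments $\int_GvP\,dx$, where $G$ runs through the cells and $P$ through a basis of $\cP_{k-1}$. If $n_0$ is the number of high coarse triangles, the number of rows of $\Lambda_\ell$ is
\begin{equation}\label{rank}
r_\ell\le\dim\cP_{k-1}\Big(4n_0+\frac{2\pi}{\theta_0\,\ell}\sum_{z\text{ singular}}L_z\Big).
\end{equation}

We say that the islands are \emph{separated} if $\overline\Omega_H\subset\Omega$ and there is no cross point. In that case we also consider the smaller matrix $\Lambda_{\rm isl}$, whose cells are the connected components of $\Omega_H$.

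\section{MAIN EXTENSION AND PERTURBATION RESULTS}\label{sec:est}

Our aim is to prove \eqref{key} for $\Lambda_\ell$ with $\mu\lesssim\ell^2$. Let $\Pi_Gv\in\cP_{k-1}$ be the $L_2(G)$ projection of $v$, regarded as a polynomial on $\R^2$. We use three standard tools.

The first is the Bramble--Hilbert lemma \cite{Cia}: $|g-\Pi_Gg|_{j,G}\lesssim(\diam G)^{k-j}|g|_{k,G}$ for $j\le k$. The constant is uniform for the triangles, pairs of adjacent triangles, discs, annuli and angular pieces of these that occur below. If $A=A_{z,i}$ and $A'$ is an angular piece of $A$ of opening at least $\theta_0$, the lemma and the equivalence of norms on $\cP_{k-1}$ give
\begin{equation}\label{ann}
\sum_{j\le k}\delta_i^{\,j-k}|g|_{j,A}\lesssim\delta_i^{-k}\|g\|_{A'}+|g|_{k,A}.
\end{equation}

The second is Stein's theorem \cite[Chapter VI]{Ste}: a bounded Lipschitz domain $G$ has an extension operator $H^k(G)\to H^k(\R^2)$ whose norm depends only on $k$ and the Lipschitz character of $G$. A sector at a vertex $z\in\Gamma$ is a fan of shape-regular triangles of total opening at most $2\pi-\theta_0$. After scaling by $H_z^{-1}$, its Lipschitz character is controlled by $\theta_0$.

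The third is a partition of unity $\{\varphi_y\}\subset W^{k,\infty}(\Omega)$ indexed by the vertices of either mesh. The function $\varphi_y$ vanishes on the triangles not containing $y$. Its derivatives of order less than $k$ vanish on the sides opposite to $y$. On a triangle of diameter $d$ it satisfies $|D^j\varphi_y|\lesssim d^{-j}$ for $j\le k$. For $k=2$ we take the HCT basis functions of the vertex values, boundary vertices included.

We also need to compare neighbouring projections. Let $\tau,\tau'$ be joined by a chain of edge-adjacent fine triangles around a common vertex, with union $G$. If $v$ is a finite element function on $G$, or if $v\in H^k(G)$, then
\begin{equation}\label{chain}
\|\Pi_\tau v-\Pi_{\tau'}v\|_\tau\lesssim h_\tau^k|v|_{k,G}.
\end{equation}
It suffices to check this for two triangles with a common edge $e$. For $v\in H^k$, use the Bramble--Hilbert lemma on $\tau\cup\tau'$. For a finite element function and $\nu\in e$, write
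$\nu(\Pi_\tau v-\Pi_{\tau'}v)=\nu(\Pi_\tau v-v)+\nu(v-\Pi_{\tau'}v)$.
Then apply (E2), (E1), and the Bramble--Hilbert lemma on each triangle.

\begin{lemma}\label{lem:smooth}
Let $G$ be a union of fine triangles and $v$ a finite element function on $G$. There is $g\in H^k(G)$ such that
\[
|g|_{k,G}+\|h^{-k}(v-g)\|_G\lesssim|v|_{k,G}.
\]
\end{lemma}

\begin{proof}
At each fine vertex $y$, divide the triangles of $G$ containing $y$ into maximal edge-connected groups, and choose one triangle from each group. For $\tau\ni y$, let $\tau_y$ be the triangle chosen from the group of $\tau$. Define
\[
g|_\tau:=\sum_{y\in\tau}\varphi_y\,\Pi_{\tau_y}v .
\]
Two triangles with a common edge lie in the same group at both ends of that edge. Hence $g$ is in $H^k$ on the interior of $G$. On $\tau$ we have $g-\Pi_\tau v=\sum_y\varphi_y(\Pi_{\tau_y}v-\Pi_\tau v)$. By \eqref{chain} and the Bramble--Hilbert lemma, $|g|_{k,\tau}+h_\tau^{-k}\|v-g\|_\tau$ is at most a constant times the seminorm of $v$ on the triangles of $G$ that meet $\tau$. Square and sum over $\tau$.
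\end{proof}

The next lemma bounds the energy of the minimal extension in terms of
\[
\|v\|_*^2:=\sum_z\|\rho_z^{-k}v\|^2_{\omega_z\cap\Omega_H},
\]
where the sum is over all coarse vertices.

\begin{lemma}\label{lem:ext}
For every finite element function $v$ on $\Omega_H$,
\[
\cD[v]\lesssim|v|_{k,\Omega_H}^2+\|v\|_*^2 .
\]
\end{lemma}

\begin{proof}
Denote the right-hand side by $E^2$. Let $g$ be given by Lemma \ref{lem:smooth} on $\overline\Omega_H$. For a coarse vertex $z\in\overline\Omega_H$, put
\[
E_z:=|g|_{k,\omega_z\cap\Omega_H}+\|\rho_z^{-k}g\|_{\omega_z\cap\Omega_H}.
\]
By \eqref{hrho} and the bounded overlap of the sets $\omega_z$, we have $\sum_zE_z^2\lesssim E^2$.

\emph{Step 1: local extensions.} We construct $u_z\in H^k(\omega_z)$ with
\begin{equation}\label{local}
\sum_{j\le k}H_z^{j-k}|u_z|_{j,\omega_z}+\|h^{-k}(g-u_z)\|_{\omega_z\cap\Omega_H}\lesssim E_z .
\end{equation}
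The Bramble--Hilbert lemma on coarse triangles gives $\sum_{j\le k}H_z^{j-k}|g|_{j,\omega_z\cap\Omega_H}\lesssim E_z$. If $z\notin\Gamma$, all of $\omega_z$ is high, and we take $u_z:=g$. If $z\in\Gamma$, Stein's theorem provides, for each sector $\Sigma$ at $z$, an extension $g_\Sigma$ of $g|_\Sigma$ with
\begin{equation}\label{stein}
\sum_{j\le k}H_z^{j-k}|g_\Sigma|_{j,\R^2}\lesssim E_z .
\end{equation}
If $z$ is not singular, there is only one sector, and we take $u_z:=g_\Sigma$.

Let $z$ be singular. Apply \eqref{ann} to $g_\Sigma$ with $A'=A_{z,i}\cap\Sigma$, square, and sum over $i$. Where $|x-z|\ge H_z$, use \eqref{stein} directly. This gives
\begin{equation}\label{weighted}
\sum_{j\le k}\|\rho_z^{\,j-k}D^jg_\Sigma\|_{\omega_z}\lesssim E_z .
\end{equation}
Let $\zeta_\Sigma$ be the product of two smooth cutoffs. The radial one is $0$ for $|x-z|\le h_z/2$ and $1$ for $|x-z|\ge h_z$. The angular one is $1$ on $\Sigma$ and $0$ at angular distance at least $\theta_0/2$ from $\Sigma$, angles being measured within $\omega_z$. They can be chosen so that $|D^j\zeta_\Sigma|\lesssim\rho_z^{-j}$ for $j\le k$. Set
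\[
u_z:=\sum_\Sigma\zeta_\Sigma\,g_\Sigma .
\]
The product rule and \eqref{weighted} bound the first term in \eqref{local}. Distinct sectors are separated by low triangles, so $u_z=g$ on $\omega_z\cap\Omega_H$ except where $|x-z|<h_z$. There $|g-u_z|\le|g|$ and $h\asymp\rho_z$, which bounds the second term. If $z\in\partial\Omega$, then $u_z$ also vanishes near each boundary side through $z$ of a low coarse triangle.

\emph{Step 2: a global extension.} Let $u:=\sum_{z\in\overline\Omega_H}\varphi_zu_z$, with the coarse partition of unity. Then $u\in H^k(\Omega)$, and $g-u=\sum_z\varphi_z(g-u_z)$ on $\Omega_H$. By \eqref{local} and Lemma \ref{lem:smooth},
\begin{equation}\label{global}
|u|_{k,\Omega}+\|h^{-k}(v-u)\|_{\Omega_H}\lesssim E .
\end{equation}
An endpoint of a boundary side of a low coarse triangle is either singular or outside $\overline\Omega_H$. Hence the derivatives of $u$ of order less than $k$ vanish on every such side.

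\emph{Step 3: return to $V^h$.} We define $w\in V^h$ through its DOF. For each $\nu$ we choose a fine triangle $\tau_\nu$ containing its node, as follows.
\begin{itemize}
\item If $\nu\in\overline\Omega_H$, take $\tau_\nu$ high and set $\nu(w):=\nu(v)$.
\item If $\nu\in\partial\Omega\setminus\overline\Omega_H$, take $\tau_\nu$ with a boundary edge through the node and set $\nu(w):=0$.
\item Otherwise take any $\tau_\nu$ and set $\nu(w):=\nu(\Pi_{\tau_\nu}u)$.
\end{itemize}
Then $w=v$ on $\Omega_H$. In all three cases,
\begin{equation}\label{dof}
h_{\tau_\nu}^{|\nu|+1-k}\,|\nu(w)-\nu(\Pi_{\tau_\nu}u)|\lesssim|u|_{k,\tau_\nu}+\|h^{-k}(v-u)\|_{\tau_\nu\cap\Omega_H}.
\end{equation}
In the first case, apply (E1) to $v-\Pi_{\tau_\nu}u$ and the Bramble--Hilbert lemma to $u$. In the second, $\tau_\nu$ is low, so Step 2 and Friedrichs' inequality give $\|\Pi_{\tau_\nu}u\|_{\tau_\nu}\le\|u\|_{\tau_\nu}\lesssim h_{\tau_\nu}^k|u|_{k,\tau_\nu}$; now use (E1). In the third case the left-hand side is zero.

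Let $\tau$ be low, and let $\omega_\tau$ be the union of the fine triangles that meet $\tau$. By (E1), \eqref{dof}, and \eqref{chain} applied to $u$,
\[
|w|_{k,\tau}=|w-\Pi_\tau u|_{k,\tau}\lesssim\sum_{\nu\in\tau}h_\tau^{|\nu|+1-k}|\nu(w-\Pi_\tau u)|
\lesssim|u|_{k,\omega_\tau}+\|h^{-k}(v-u)\|_{\omega_\tau\cap\Omega_H}.
\]
Summing the squares and using \eqref{global}, we obtain $|w|_{k,\Omega_L}\lesssim E$. The lemma follows from \eqref{Dmin} and \eqref{equiv}.
\end{proof}

The moments were chosen so that the following inequality of Hardy type holds.

\begin{lemma}\label{lem:hardy}
If $\Lambda_\ell v=0$, then $\|v\|_*\lesssim\ell\,|v|_{k,\Omega_H}$.
\end{lemma}

\begin{proof}
Let $g$ be given by Lemma \ref{lem:smooth} on $\overline\Omega_H$, and put
\[
\varepsilon(G)^2:=|g|_{k,G}^2+\|h^{-k}(v-g)\|_G^2 .
\]
This quantity is additive in $G$, and $\varepsilon(\Omega_H)\lesssim|v|_{k,\Omega_H}$. It therefore suffices to show that $\|\rho_z^{-k}v\|_T\lesssim\ell\,\varepsilon(T)$ for each high coarse triangle $T$ and each vertex $z$ of $T$.

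For singular $z$, put $G_i:=T\cap A_{z,i}$. If $G$ is one of the sets $T$, $G_i$ or $G_i\cup G_{i+1}$, then $h\lesssim\diam G$ on $G$ by \eqref{hrho}. Hence
\begin{equation}\label{cellBH}
\|v-\Pi_Gv\|_G\le\|v-g\|_G+\|g-\Pi_Gg\|_G\lesssim(\diam G)^k\varepsilon(G).
\end{equation}
Since $\Pi_Tv=0$, we get $H_z^{-k}\|v\|_T\lesssim\varepsilon(T)$. This settles the nonsingular vertices, and also the part of $T$ with $|x-z|\ge H_z$ when $z$ is singular.

For the remaining part, write $P_i:=\Pi_{G_i}v$ and $\varepsilon_i:=\varepsilon(G_i)$. For $P\in\cP_{k-1}$ let
\[
\langle P\rangle_i:=\delta_i^{1-k}\max_{|x-z|\le\delta_i}|P(x)| .
\]
Expansion in powers of $x-z$ shows that $\langle P\rangle_i\lesssim\langle P\rangle_j$ whenever $i\le j$. Comparing $P_j$ and $P_{j+1}$ with $\Pi_{G_j\cup G_{j+1}}v$ by means of \eqref{cellBH}, we find
\[
\langle P_j-P_{j+1}\rangle_j\lesssim\varepsilon_j+\varepsilon_{j+1}.
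\]
Given $i$, let $n\ge i$ be the first index for which $G_n$ is a cell. Then $n<i+\ell$ and $P_n=0$, so $P_i=\sum_{j=i}^{n-1}(P_j-P_{j+1})$. Consequently,
\[
\delta_i^{-k}\|v\|_{G_i}\lesssim\varepsilon_i+\langle P_i\rangle_i\lesssim\sum_{j=i}^n\varepsilon_j .
\]
The last sum has at most $\ell$ terms, and each $\varepsilon_j$ occurs for at most $\ell$ values of $i$. By the Cauchy--Schwarz inequality,
\[
\sum_i\delta_i^{-2k}\|v\|_{G_i}^2\lesssim\ell^2\sum_j\varepsilon_j^2\le\ell^2\varepsilon(T)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:key}
The matrix $\Lambda_\ell$ satisfies \eqref{key} with $\mu=C\ell^2$. For separated islands, $\Lambda_{\rm isl}$ satisfies \eqref{key} with $\mu$ depending only on $\theta_0$, $\cT^0$ and $\Omega_H$, and for this choice $\ran Z=\ker\cN$.
\end{lemma}

\begin{proof}
The first assertion follows from Lemmas \ref{lem:ext} and \ref{lem:hardy} and \eqref{equiv}. Separated islands are Lipschitz domains, so \eqref{cellBH} holds on each of them with a constant depending on its shape. Thus $\Lambda_{\rm isl}v=0$ implies $\|v\|_*\le C'|v|_{k,\Omega_H}$ with $C'=C'(\theta_0,\cT^0,\Omega_H)$, and Lemma \ref{lem:ext} applies again. Finally, each $p\in\ker\cN$ equals $Z\Lambda p$. By (E2), $\ker\cN$ consists of the functions that are affine on each island, so its dimension equals the number of columns of $Z$.
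\end{proof}

\subsection{Qualitative nature of the solution}

On a fixed mesh, the solution over an island approaches an affine function \cite[Lemma 4.2]{AY}. By Lemma \ref{lem:key}, the following estimate makes this convergence uniform in $h$ for separated islands.

\begin{lemma}
Assume \eqref{key} and let $Kx=b$. Then there is a vector $y$ such that
\[
\cN[x_H-Zy]\le4(1+\mu)\,m^{-2}\,K(1)^{-1}[b].
\]
\end{lemma}

\begin{proof}
Write $x_H=w+Zy$ as in Lemma \ref{lem:lrp}, and let $\hat w$ be the minimal extension of $w$. Testing with $\hat w$ gives $m\cN[w]=b^t\hat w-\hat w^tK(0)x$. We have
\[
K(0)[\hat w]\le K(1)[\hat w]\le(1+\mu)\cN[w],\qquad K(0)[x]\le K[x]\le K(1)^{-1}[b].
\]
Apply the Cauchy--Schwarz inequality to both terms.
\end{proof}

\section{CONSTRUCTION OF THE PRECONDITIONER}\label{sec:prec}

Block elimination gives
\[
K^{-1}=U\begin{bmatrix}S_H^{-1}&0\\0&K_{LL}^{-1}\end{bmatrix}U^t,\qquad
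U:=\begin{bmatrix}I&0\\-K_{LL}^{-1}K_{LH}&I\end{bmatrix}.
\]
With $\cD_Z$ from \eqref{DZ}, we define
\begin{equation}\label{B}
B(m):=U\begin{bmatrix}\hat S_H^{-1}&0\\0&K_{LL}^{-1}\end{bmatrix}U^t,\qquad \hat S_H:=m\cN+\cD_Z .
\end{equation}
Our main result is the following. The choice $\ell=1$ gives \eqref{new}.

\begin{theorem}\label{thm:main}
Consider the HCT or Morley discretization under assumption {\rm(M)}. Let $\ell\ge1$ and $\Lambda=\Lambda_\ell$, so that the rank of $\cD_Z$ is bounded by \eqref{rank}. Then, for every $m\ge1$, the matrix $B(m)$ is SPD and
\[
\spec\big(B(m)K(m)\big)\subset\Big[1,\ 1+\frac{C\ell^2}{m}\Big],\qquad
\kappa\big(B(m)K(m)\big)\le1+\frac{C\ell^2}{m},
\]
where $C$ depends only on $\theta_0$.

For separated islands and $\Lambda=\Lambda_{\rm isl}$, the rank is at most three per island. The spectrum then lies in $[1,1+C'/m]$, where $C'$ depends only on $\theta_0$, $\cT^0$ and $\Omega_H$.
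\end{theorem}

\begin{proof}
Let $\mu$ be as in Lemma \ref{lem:key}. By Lemma \ref{lem:lrp},
\[
\hat S_H\le S_H\le\hat S_H+\mu\cN\le(1+\mu/m)\,\hat S_H .
\]
In particular $\hat S_H$ is SPD. Since $U^tKU=\diag(S_H,K_{LL})$, the matrix $BK$ is similar to $\diag(\hat S_H^{-1}S_H,I)$.
\end{proof}

\begin{remark}
We have $\hat S_H=m\tilde\cN+XWX^t$, where $X:=[\Lambda^t,\ \cD Z]$ and $W:=\diag(-mI,(Z^t\cD Z)^\dagger)$. Once $X$ and $\tilde\cN^{-1}X$ are stored, the Sherman--Morrison--Woodbury formula applies $\hat S_H^{-1}$ with one solve with $\tilde\cN$, products with $\cO(r)$ stored vectors, and a dense solve of order $2r$. The setup takes $\cO(r)$ subproblem solves, none of which depends on $m$.

If conjugate gradients is started from $(0,K_{LL}^{-1}b_L)$, all search directions are minimal extensions, and all residuals have zero $L$-block. An iteration then takes one solve with $K_{LL}$ and one with $\tilde\cN$. This is the same number of subproblem solves as for $B_{AGKS}$.
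\end{remark}

\subsection{Optimality of the rate and of the rank}

Let $\cB_r$ be the set of SPD matrices $B'$ whose $HH$-block satisfies
\[
(B'_{HH})^{-1}=\beta\cN+Y,\qquad\beta>0,\quad Y=Y^t,\quad\operatorname{rank}Y\le r .
\]
The other blocks are unrestricted, and everything may depend on $m$ and on the mesh. The preconditioner \eqref{B} with $\Lambda=\Lambda_\ell$ belongs to $\cB_{r_\ell}$.

Let $n_I$ be the number of unknowns in $\overline\Omega_H\setminus\Gamma$. Call two fine edges in $\Gamma$ a \emph{pair} if they share an endpoint that lies in $\Omega$ and is not a cross point. Let $n_\Gamma$ be the largest number of pairs that can be formed without using an edge twice.

\begin{theorem}\label{thm:lower}
Assume {\rm(M)}. There are $c>0$ and $\ell_0$, depending only on $\theta_0$, such that the following holds for all $m\ge1$, $r<n_I$ and $B'\in\cB_r$.
\begin{itemize}
\item[\rm(i)] If $r<n_\Gamma$, then $\kappa(B'K)\ge1+c/m$.
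\item[\rm(ii)] If $\ell\ge\ell_0$ and $r<\sum_z\lfloor L_z/(5\ell)\rfloor$, where the sum is over the cross points, then $\kappa(B'K)\ge1+c\,\ell^2/m$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $\cD\ge\mu'\cN$ on a subspace $\mathcal X$ of dimension greater than $r$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $B'K$. Taking $HH$-blocks in $\lambda_-K^{-1}\le B'\le\lambda_+K^{-1}$ and inverting gives
\[
\lambda_-(\beta\cN+Y)\le m\cN+\cD\le\lambda_+(\beta\cN+Y).
\]
The form $\cN$ is positive definite on $\ker Y$. A nonzero vector in $\mathcal X\cap\ker Y$ shows that $\lambda_+\beta\ge m+\mu'$. Since $r<n_I$, the space $\ker Y$ also contains a nonzero vector whose DOF on $\Gamma$ vanish. It is annihilated by $\cD$, so $\lambda_-\beta\le m$. Thus $\kappa(B'K)\ge1+\mu'/m$, and it remains to construct $\mathcal X$.

(i) Take $n_\Gamma$ disjoint pairs $(e,e')$. Let $v$ have normal derivative $c_e$ at the midpoint of the first edge $e$ of each pair, and let all its other DOF vanish. By (E1), $\cN[v]\lesssim\sum c_e^2$.

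Let $w$ be the minimal extension of $v$, and let $\tau,\tau'$ be the low triangles on $e,e'$. They are joined by a chain $G$ of low triangles around the common endpoint. All DOF of $w$ on $e'$ vanish, so (E2) and (E1) give
\[
\|\Pi_{\tau'}w\|_{\tau'}\lesssim\|w-\Pi_{\tau'}w\|_{\tau'}\lesssim h_\tau^2|w|_{2,\tau'}.
\]
By \eqref{chain}, $\|w\|_\tau\lesssim h_\tau^2|w|_{2,G}$, and then $|c_e|\lesssim|w|_{2,G}$ by (E1). The chains have bounded overlap, so $\sum c_e^2\lesssim\cD[v]$. Hence $\cD\ge c\,\cN$ on a space of dimension $n_\Gamma$.

(ii) At each cross point $z$, choose two sectors $\Sigma\ne\Sigma'$, and put $\xi(x):=\log_2(H_z/|x-z|)$. By \eqref{grading}, we can choose $\ell_0\ge8$ with two properties. First, $\xi$ varies by at most $\ell_0/4$ on every fine triangle that meets $\{\xi>0\}$ and does not contain $z$. Second, $\xi\ge L_z-\ell_0/4$ on the fine triangles containing $z$.

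Fix $\chi\in C_c^\infty(1,4)$ with $\chi=1$ on $[2,3]$. For $0\le n<\lfloor L_z/(5\ell)\rfloor$, let
\[
f_{z,n}(x):=(x_1-z_1)^{k-1}\,\chi\big(\xi(x)/\ell-5n\big).
\]
Let $v_{z,n}$ have the DOF of $f_{z,n}$ at the nodes in $\Sigma$, and zero DOF elsewhere in $\overline\Omega_H$. It is supported in the part of $\Sigma$ where $3/4\le\xi/\ell-5n\le17/4$. The discs $\{\xi>1\}$ of distinct cross points are disjoint, so all these supports are disjoint. Let $\mathcal X$ be the span of the $v_{z,n}$, and let $v=\sum c_{z,n}v_{z,n}$.

For $j\ge k$, every term of $D^jf_{z,n}$ contains a derivative of $\chi$. Hence $|D^jf_{z,n}|\le C_j\ell^{-1}|x-z|^{k-1-j}$. Subtracting a Taylor polynomial of degree $k-1$ and using (E1) and \eqref{grading}, we obtain
\[
|v_{z,n}|_{k,\tau}^2\lesssim\ell^{-2}\int_\tau|x-z|^{-2}\,dx .
\]
The integral of $|x-z|^{-2}$ over the support is $\lesssim\ell$. Therefore
\begin{equation}\label{Nsmall}
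\cN[v]\lesssim\ell^{-1}\sum c_{z,n}^2 .
\end{equation}

Let $w$ be the minimal extension of $v$, and let $g$ be obtained from $w$ by Lemma \ref{lem:smooth} on $\overline\Omega$. The region $9/4\le\xi/\ell-5n\le11/4$ contains at least $\ell/4$ of the annuli $A=A_{z,i}$. For each of them, $w=c_{z,n}(x_1-z_1)^{k-1}$ on $A\cap\Sigma$ and $w=0$ on $A\cap\Sigma'$. Applying \eqref{ann} to $g$ with $A'=A\cap\Sigma'$, and using $h\lesssim\delta_i$ on $A$, we find
\[
|c_{z,n}|\lesssim\delta_i^{-k}\|w\|_A\lesssim|g|_{k,A}+\|h^{-k}(w-g)\|_A .
\]
Summing the squares over all these annuli gives
\[
\ell\sum c_{z,n}^2\lesssim|w|_{k,\Omega}^2\lesssim\cD[v]+\cN[v].
\]
With \eqref{Nsmall}, this yields $\cD\ge(c'\ell^2-1)\cN$ on $\mathcal X$. Enlarging $\ell_0$ completes the proof.
\end{proof}

\begin{corollary}
Fix $\cT^0$ and $\Omega_H$ with at least one cross point, and let $\cT^h$ be quasi-uniform of sufficiently small size $h$. For $24n_0\le r\le c/h$ and all $m\ge1$,
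\[
\inf_{B'\in\cB_r}\kappa(B'K)-1\asymp\frac1m\Big(1+\frac{|\log h|}{r}\Big)^2,
\]
and \eqref{B} attains this order for a suitable $\ell$. Here the constants also depend on the geometry and on the quasi-uniformity.
\end{corollary}

\begin{proof}
We have $L_z\asymp|\log h|$ and $n_I,n_\Gamma\gtrsim h^{-1}$. By \eqref{rank}, there is $\ell\lesssim1+|\log h|/r$ with $r_\ell\le r$, and Theorem \ref{thm:main} gives the upper bound. For the lower bound, take a cross point $z$ and $\ell:=\lfloor L_z/(5(r+1))\rfloor$. Use Theorem \ref{thm:lower}(ii) if $\ell\ge\ell_0$, and (i) otherwise.
\end{proof}

Thus, within $\cB_r$, the bound \eqref{new} requires $r\gtrsim|\log h|$ as soon as there is a cross point.

\subsection{The mesh dependence of $B_{AGKS}$}

Let $\Omega_H$ be a single separated island, and let the columns of $e_H$ be a basis of $\ker\cN$. Put
\[
J:=e_H(e_H^tRe_H)^{-1}e_H^t,\qquad S_\infty:=K_{LL}-K_{LH}JK_{HL}.
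\]
The preconditioner of \cite{AY} is
\[
B_{AGKS}(m)=U_\infty\begin{bmatrix}K_{HH}^{-1}&0\\0&S_\infty^{-1}\end{bmatrix}U_\infty^t,\qquad
U_\infty:=\begin{bmatrix}I&-JK_{HL}\\0&I\end{bmatrix}.
\]
In this subsection the constants may depend on the geometry and on the quasi-uniformity of the mesh, but not on $m$ or $h$.

\begin{theorem}\label{thm:agks}
Let $\Omega_H$ be a single separated island. There is $h_0>0$ such that, for quasi-uniform meshes of size $h\le h_0$ and all $m\ge1$,
\[
\kappa\big(B_{AGKS}(m)K(m)\big)-1\asymp(mh^3)^{-1/2}+(mh^3)^{-1}.
\]
\end{theorem}

\begin{proof}
Let $S:=K_{LL}-K_{LH}K_{HH}^{-1}K_{HL}$. Then
\[
S[y]=\min_xK[(x,y)],\qquad S_\infty[y]=\min_{p\in\ker\cN}K(0)[(p,y)].
\]
Since $JK_{HH}J=J$, the matrix $U_\infty^tKU_\infty$ has diagonal blocks $K_{HH}$ and $S_\infty$. The Schur complement of its first block is still $S$. The extreme eigenvalues of $B_{AGKS}K$ are therefore $1\pm\gamma$, where $\gamma^2=\max_y(S_\infty-S)[y]/S_\infty[y]$. Set
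\[
q:=\frac{\gamma^2}{1-\gamma^2}=\max_{y\ne0}\frac{(S_\infty-S)[y]}{S[y]} .
\]
Then $\kappa=(\sqrt q+\sqrt{1+q})^2$, so $\kappa-1\asymp\sqrt q+q$. We show that $q\asymp(mh^3)^{-1}$.

\emph{Upper bound.} We first prove
\begin{equation}\label{Rup}
\min_{p\in\ker\cN}R[x-p]\lesssim h^{-3}\cN[x].
\end{equation}
Let $u:=x-\Pi_{\Omega_H}x$, and let $g$ be obtained from $u$ by Lemma \ref{lem:smooth}. By the Bramble--Hilbert lemma, $\|g\|_{H^2(\Omega_H)}^2\lesssim\cN[x]$. Let $G$ be the union of the high fine triangles that meet $\Gamma$. The trace inequality on a strip of width $h$ gives $\|g\|_G^2\lesssim h\|g\|_{H^1(\Omega_H)}^2$. By (E1),
\[
R[u]\lesssim h^{-4}\|u\|_G^2\lesssim h^{-4}\|u-g\|_G^2+h^{-4}\|g\|_G^2\lesssim h^{-3}\cN[x],
\]
which proves \eqref{Rup}. Now let $x$ attain $S[y]$, and let $p$ attain the minimum in \eqref{Rup}. By the triangle and Cauchy--Schwarz inequalities,
\[
S_\infty[y]\le\Big(K(0)[(x,y)]^{1/2}+R[x-p]^{1/2}\Big)^2
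\le\Big(1+\frac C{mh^3}\Big)\Big(K(0)[(x,y)]+m\cN[x]\Big).
\]
The last factor equals $S[y]$, so $q\lesssim(mh^3)^{-1}$.

\emph{Lower bound.} Fix a coarse side $E\subset\Gamma$, and let $s$ be a Cartesian coordinate along $E$. Let $(x,y)$ be the DOF of a fixed function in $C_c^\infty(\Omega)$ that equals $s^2$ near $\overline\Omega_H$. By (E1) and Taylor's theorem, $K(1)[(x,y)]\lesssim1$. Let $p$ attain the minimum in \eqref{Rup}, and put $u:=x-p$. Then $e_H^tRu=0$ and $R[u]\lesssim h^{-3}$.

We claim that also $R[u]\gtrsim h^{-3}$. Let $\tau$ be a low fine triangle with an edge in the middle third of $E$. For small $h$, the function $w:=(u,0)$ has zero value at the opposite vertex, and zero normal derivatives at the midpoints of the other two edges. These three DOF determine an affine function. As in the proof of Theorem \ref{thm:lower}(i), it follows that $\|w\|_\tau\lesssim h^2|w|_{2,\tau}$. Hence $|u(a)|\lesssim h|w|_{2,\tau}$ at the vertices $a\in\tau\cap E$.

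At these vertices $u$ agrees with a monic quadratic in $s$. Its modulus is at least $(|E|/24)^2$ outside two intervals of length $|E|/12$, centred at the real parts of its roots. Thus $|u(a)|\gtrsim1$ at $\gtrsim h^{-1}$ of the vertices, and the claim follows.

Testing the minimum that defines $S[y]$ with $x$ and with $p$ gives $S[y]\lesssim\min(m,h^{-3})$. Let $p_*$ attain $S_\infty[y]$. Since $\cN p_*=0$ and $e_H^tRu=0$,
\[
d:=(u,0)^tK(p_*,y)=(u,0)^tK(0)(x,y)-R[u].
\]
The first term on the right is $\cO(R[u]^{1/2})$, so $|d|\gtrsim h^{-3}$ for small $h$. Minimizing $K[(p_*+\lambda u,y)]$ over $\lambda\in\R$ gives
\[
(S_\infty-S)[y]\ge\frac{d^2}{K_{HH}[u]}\gtrsim\frac{h^{-6}}{m+h^{-3}} .
\]
Since $(m+h^{-3})\min(m,h^{-3})\le2mh^{-3}$, we conclude that $q\gtrsim(mh^3)^{-1}$.
\end{proof}

\section{GENERALIZATION TO ORDER $2k$ AND TO MANY MATERIALS}\label{sec:gen}

\subsection{Elliptic PDEs of order $2k$}

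A strategy for equations of higher order is outlined in \cite[\S6]{AY}. Our proofs cover such equations, and they also allow heterogeneous anisotropic materials. Let $k\ge1$, and consider the form
\[
\sum_\tau\int_\tau(\mathbb A\,D^ku)\cdot D^kv\,dx .
\]
Here $\mathbb A(x)$ acts on symmetric $k$-tensors and is bounded, measurable, symmetric and uniformly positive definite. We assume that
\begin{equation}\label{tensor}
\mathbb A\ge mI\ \text{ on }\Omega_H,\qquad\mathbb A\le I\ \text{ on }\Omega_L .
\end{equation}
Let $m\cN$ be the matrix of the part of the form over $\Omega_H$, and define the other matrices as before.

We allow any element whose DOF are derivatives of bounded order at nodes, shared as in \S\ref{sec:lrp}, and which satisfies (E1) and (E2). Examples are the $P_1$ and Crouzeix--Raviart elements for $k=1$, and the $C^{k-1}$ elements of Bramble and Zl\'amal \cite{BZ} for every $k$. The boundary conditions are homogeneous linear conditions, imposed separately at each boundary node, for which $K$ is SPD.

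\begin{theorem}\label{thm:k}
In this setting, assume {\rm(M)} and \eqref{tensor}. The preconditioner \eqref{B} with $\Lambda=\Lambda_\ell$ satisfies
\[
\spec(BK)\subset[1,\,1+C\ell^2/m]\qquad\text{for all }m\ge1,
\]
with the rank bound \eqref{rank}. The constant depends only on $k$, $\theta_0$ and the element.
\end{theorem}

\begin{proof}
For the partitions of unity, take the Bramble--Zl\'amal basis functions of the vertex values. If the value at the centroid is a DOF, add its basis function to that of one vertex of the triangle. The proofs of Lemmas \ref{lem:smooth}--\ref{lem:hardy} then apply as written. The extension $w$ of Lemma \ref{lem:ext} satisfies the boundary conditions, because at each boundary node its DOF are either those of $v$ or all zero. In place of \eqref{equiv}, we use \eqref{tensor}: the energy of $w$ on $\Omega_L$ is at most $|w|_{k,\Omega_L}^2$, and $|v|_{k,\Omega_H}^2\le\cN[v]$. Hence \eqref{key} holds with $\mu=C\ell^2$. The rest of the proof of Theorem \ref{thm:main} is algebraic.
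\end{proof}

The resolved case of \cite{LMWX} is included. Take $k=1$, divide the coefficient by its largest value on $\Omega_L$, and form $\cT^0$ by cutting each coarse square along a diagonal. With $\ell=1$, Theorem \ref{thm:k} replaces \eqref{sota} by $1+C/m$.

\subsection{Plates made of many materials}

We return to the plate, and assume that $\cT^h$ refines $\cT^0$. Let the modulus take the values $\alpha_1>\dots>\alpha_p>0$ on sets $\Omega_1,\dots,\Omega_p$, each a union of coarse triangles. We require a large jump only between materials that touch:
\begin{equation}\label{many}
\alpha_j\ge m\,\alpha_i\qquad\text{if }j<i\text{ and }\overline\Omega_i\cap\overline\Omega_j\ne\emptyset .
\end{equation}

Let $x_i$ collect the DOF that lie in $\overline\Omega_i$ but in no $\overline\Omega_j$ with $j<i$. Let $\Theta_i$ be the union of the coarse triangles that touch $\overline\Omega_i$ and have modulus greater than $\alpha_i$. The restriction $x^{(i)}$ of $x$ to $\Theta_i$ depends only on $x_1,\dots,x_{i-1}$. Completing the square in $x_i$ gives
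\[
a_{\Omega_i}(x,x)=\cN_i[x_i-F_ix^{(i)}]+\cD_i[x^{(i)}].
\]
Here $\cN_i$ is the $x_i$-block of $a_{\Omega_i}$, which is a constant-coefficient matrix. The matrix $F_i$ is $-\cN_i^\dagger$ times the coupling block, and $\cD_i\ge0$ is the Schur complement.

Let $Z_i$ be the matrix $Z$ of \eqref{DZ} for the high region $\Theta_i$ and $\ell=1$. Put $\hat\cD_i:=\cD_iZ_i(Z_i^t\cD_iZ_i)^\dagger Z_i^t\cD_i$, and define $\hat K$ by
\[
\hat K[x]:=\sum_i\alpha_i\,\cN_i[x_i-F_ix^{(i)}]+\sum_i\alpha_i\,\hat\cD_i[x^{(i)}].
\]
If $\Theta_i$ is empty, $F_i$ and $\hat\cD_i$ are zero.

\begin{theorem}
Under these assumptions there is $C$, depending only on $\theta_0$, such that for $m\ge C$ the matrix $\hat K$ is SPD and
\[
\spec(\hat K^{-1}K)\subset[1,\,1+C/m].
\]
The second sum in $\hat K$ has rank $\lesssim\#\cT^0+\sum_zL_z$, where $z$ runs over all coarse vertices. Neither bound depends on the number $p$ of materials.
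\end{theorem}

\begin{proof}
By \eqref{Dmin}, $\cD_i$ is at most the matrix $\cD$ of the high region $\Theta_i$. By Lemma \ref{lem:key}, it therefore satisfies \eqref{key} with $\mu=\mu(\theta_0)$. The proof of Lemma \ref{lem:lrp} gives
\[
0\le(\cD_i-\hat\cD_i)[x^{(i)}]\le\mu\,a_{\Theta_i}(x,x).
\]
A coarse triangle belongs to at most $n_*:=6\pi/\theta_0$ of the sets $\Theta_i$. For each of these, its modulus is at least $m\alpha_i$ by \eqref{many}. Hence
\[
0\le(K-\hat K)[x]\le\mu\sum_i\alpha_i\,a_{\Theta_i}(x,x)\le\frac{n_*\mu}{m}\,K[x].
\]
This proves the spectral bound with $C=2n_*\mu$. The rank bound follows by counting cells, with the same overlap $n_*$.
\end{proof}

The first sum in $\hat K$ is in block triangular factored form. Its kernel has dimension at most $3\,\#\cT^0$, because elements of $\ker\cN_i$ are affine on coarse triangles. Add to each $\cN_i$ the projector onto its kernel, and compensate in the low-rank term. After setup, the Sherman--Morrison--Woodbury formula then applies $\hat K^{-1}$ with three constant-coefficient solves per material.

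\section{INEXACT SOLVES AND THE PUBLISHED EXPERIMENTS}\label{sec:num}

We return to two materials. In practice the subproblems are treated by multigrid, and for this purpose we give an additive variant. Let $M_{LL}$ and $M$ be symmetric preconditioners for the constant-coefficient matrices $K_{LL}$ and $K(1)$. Assume that, for some $0<c_1\le1\le c_2$,
\[
c_1K_{LL}^{-1}\le M_{LL}\le c_2K_{LL}^{-1},\qquad c_1K(1)^{-1}\le M\le c_2K(1)^{-1}.
\]
The use of a constant-coefficient solver on the whole domain goes back to \cite{BK}. Let the columns of $\Phi$ be the minimal extensions of the columns of $Z$, computed exactly during the setup. Define
\[
\tilde B:=\diag(0,M_{LL})+\Phi(\Phi^tK\Phi)^\dagger\Phi^t+m^{-1}M .
\]

\begin{proposition}
If \eqref{key} holds, then $\kappa(\tilde BK)\le(10+6\mu)\,c_2/c_1$ for all $m\ge1$. In particular, $\kappa(\tilde BK)\lesssim c_2/c_1$ for $\Lambda=\Lambda_1$.
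\end{proposition}

\begin{proof}
It suffices to treat exact solvers. Then $\tilde B=Q+(mK(1))^{-1}$, where $QK$ is the $K$-orthogonal projector onto $V_Z:=\{x:x_H\in\ran Z\}$. Since $K\le mK(1)$, we have $\tilde B\le2K^{-1}$.

Given $x$, write $x_H=w+Zy$ as in Lemma \ref{lem:lrp}. Let $x_1$ be the minimal extension of $w$, and put $x_0:=x-x_1\in V_Z$. Then
\[
mK(1)[x_1]\le(1+\mu)\,m\cN[w]\le(1+\mu)K[x],\qquad K[x_0]\le(4+2\mu)K[x].
\]
For $b:=Kx$, the Cauchy--Schwarz inequality gives
\[
K[x]^2=(b^tx_0+b^tx_1)^2\le\tilde B[b]\,\big(K[x_0]+mK(1)[x_1]\big)\le(5+3\mu)\,\tilde B[b]\,K[x].
\]
Thus $K^{-1}\le(5+3\mu)\tilde B$.
\end{proof}

We report no new computations, but the experiments in \cite{AY} illustrate Theorem \ref{thm:agks}. The following iteration counts are taken from the third table of that paper. They are for the multigrid version of $B_{AGKS}$, with Morley elements and ten symmetric Gauss--Seidel smoothing steps.
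\[
\begin{array}{r|rrrrr}
\text{unknowns}&m=1&10&10^2&10^3&10^4\\\hline
81&\mathbf{9}&7&5&4&4\\
289&15&\mathbf{10}&8&6&4\\
1089&25&17&\mathbf{10}&8&6\\
4225&46&27&16&\mathbf{10}&6
\end{array}
\]
One step along a diagonal halves $h$ and multiplies $m$ by ten, so $mh^3$ changes only by the factor $1.25$. The counts are nearly constant along the diagonals and grow down the columns, in agreement with the dependence on $mh^3$ proved above for exact solves.

\end{document}
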